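# A Sphere Theorem for Speciation in Generative Diffusion Models on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speciation is the appearance of new attractors of the score during denoising, and it is usually attributed to the classes present in the data. We show that the topology of the data manifold can force it when the dataset is a single point. Let $M$ be a closed connected manifold of dimension $n\ge2$ that is not diffeomorphic to the standard sphere. For an open and dense set of metrics in every conformal class, there is an open set of points whose heat kernel becomes multimodal. On the sphere, no point speciates for any metric close to the round one. Robust absence of speciation therefore characterizes the standard smooth sphere. We also prove Morse-type inequalities for the phenomenon: for a generic metric, the closure of the set of speciating points has total Betti number at least that of $M$ minus two. The bound holds even for the points whose kernel develops two global maxima at a distance close to the convexity radius or larger. The forced attractors persist under perturbations of the metric, the data and the score.

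## 1. Introduction

A diffusion model generates samples by reversing a noising process, and the reverse dynamics is driven by the score $S_t=\nabla\log p_t$ of the noised density. As the noise decreases, this field acquires new stable equilibria. Such transitions are called *speciation* events and are interpreted as the separation of the classes of the dataset [6, 17].

Marta and Causin [15] developed this picture on compact Riemannian manifolds, where the noising process is the heat flow. They identify speciation with degenerate critical points of $p_t$. They also distinguish data modes from *geometrical modes*, which are equilibria required by the Poincaré–Hopf theorem and the Morse inequalities. These relations force saddles and repellers. They cannot force a second attractor, because every closed connected manifold carries a Morse function with a single local maximum. This leaves open the central question raised by the notion of a geometrical mode:

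> Can the manifold alone force speciation, and if so, which manifolds do?

To exclude any effect of the data, we take a dataset consisting of one point $y$. The noised density is then the heat kernel $p_t(\cdot,y)$. In Euclidean space it is a Gaussian and never speciates. The known Euclidean examples of mode creation all use the structure of the initial datum [8, 12, 13].

The closest results on manifolds concern monotonicity of the heat kernel along minimal geodesics, a question raised in [2]. Burchard and Martínez proved that monotonicity fails whenever the first positive eigenvalue is simple [9], and that on $\mathbb S^2$ it holds only for round metrics [10]. Their obstruction is that the peak drifts away from $y$. This happens on every manifold and does not produce a second peak. Cadavid and Vélez [11] studied when the heat flow yields minimal Morse functions at large times. The obstruction found here involves all source points and all times together.

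**Original contributions**

The main results are the following.

- **A differentiable sphere theorem (Theorem 1).** A closed manifold carries an open set of metrics for which no single point speciates if and only if it is diffeomorphic to the standard sphere. For a generic metric without speciation, the first $n+1$ eigenfunctions embed the manifold as a convex hypersurface.

- **Morse inequalities for speciation (Theorem 2).** For a generic metric, the closure of the set of speciating points carries all the homology of $M$, up to that of one sphere. The two competing modes can be taken equally high and a definite distance apart.

- **A spectral criterion without genericity (Proposition 2).** Failure of convexity of a low eigenfunction map forces speciation, with a bound on its time. The criterion applies to every standard torus of revolution.

- **Stability (Proposition 3 and Corollary 2).** The forced attractors survive when the point is replaced by a small cluster and the score by a close approximation. They occur for the pullback metric of a generic embedding.

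The proofs need transversality for several eigenfunctions at several points simultaneously. The genericity theorems of Uhlenbeck [18] and of Agrachev, Da Ponte, Lerario and Testa [1] concern individual eigenfunctions, so we prove the required statements directly.

Section 2 fixes the notation and describes the kernel at short and long times. Section 3 contains the main theorems and the topological arguments. Section 4 treats stability, and Section 5 treats the sphere. The two technical proofs are deferred to Appendices A and B.

## 2. The noising process of a single data point

### 2.1 Preliminaries

Throughout, $(M,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$. Spaces of metrics carry the $C^\infty$ topology. We denote by $\rho>0$ the convexity radius: two points of an open ball of radius less than $\rho$ are joined by a unique minimizing geodesic, which stays in the ball.

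Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\phi_j$. The solution of $\partial_tp=\frac12\Delta p$ with datum $\delta_y$ is
$$
p_t(x,y)=\frac1{\operatorname{vol}M}+\sum_{j\ge1}e^{-\lambda_jt/2}\phi_j(x)\phi_j(y). \tag{2.1}
$$
For $t>0$, the kernel and its derivatives depend continuously on $g$, and smoothly on the parameters of a smooth family of metrics [5, Ch. 2]. The same holds for the spectral projector of an isolated group of eigenvalues. We set
$$
\Phi_k=(\phi_1,\dots,\phi_k):M\to\mathbb R^k,\qquad f_a=a\cdot\Phi_k\quad(a\in\mathbb R^k).
$$

For $f\in C^0(M)$, let $\operatorname{Max}f$ be the set of its global maximum points. If $U\subset M$ is open, the condition $\operatorname{Max}f\subset U$ is open in $C^0(M)$. A *weak maximum* of a $C^2$ function is a critical point with negative semidefinite Hessian.

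**Definition 1.** As in [15, §3.2], a *speciation event* is a pair $(x^*,t^*)$ such that $x^*$ is a weak maximum of $p_{t^*}$ with singular Hessian. A point $y$ *speciates* if $p_t(\cdot,y)$ has a speciation event. The metric is *speciation-free* if no point speciates.

We shall produce two stronger phenomena.

**Definition 2.** A function $f$ is *multimodal* if $\{f\ge c\}$ is disconnected for some $c$. The *speciation locus* and the *tie loci* are
$$
\begin{aligned}
\mathcal S&=\{y:\ p_t(\cdot,y)\text{ is multimodal for some }t>0\},\\
\mathcal T_r&=\{y:\ \operatorname{diam}\operatorname{Max}p_t(\cdot,y)>r\text{ for some }t>0\},\qquad r\ge0 .
\end{aligned}
$$

Thus $y\in\mathcal T_0$ means that the global maximum of its kernel is not unique at some time. A multimodal function has at least two local maxima, obtained by maximizing it over two disjoint compact pieces of a superlevel set.

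### 2.2 Short and long times

**Lemma 1 (Short times).** *Each metric has a neighbourhood, and a time $t_0>0$, with the following property. For every metric in the neighbourhood, every $y$ and every $t\le t_0$, the function $p_t(\cdot,y)$ has exactly one weak maximum. It is nondegenerate and lies within distance $\sqrt{(n+1)t}$ of $y$.*

The proof is in Appendix A.

**Lemma 2 (Continuation).** *Let $F_t$, $t_0\le t\le t_1$, be a smooth family of functions on $M$ with no degenerate weak maximum. Then the number of weak maxima of $F_t$ is constant. In particular, every point of $\mathcal S\cup\mathcal T_0$ speciates.*

*Proof.* The set of pairs $(x,t)$ with $x$ a weak maximum of $F_t$ is compact. By the implicit function theorem it is locally a graph over the $t$-axis, so it is a finite covering of $[t_0,t_1]$. If $y\in\mathcal S\cup\mathcal T_0$, its kernel has one weak maximum for small $t$ and at least two at a later time. ∎

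Fix $k\ge1$. At points where $\Phi_k(y)\ne0$, define
$$
A_t(y)=\big(e^{-\lambda_jt/2}\phi_j(y)\big)_{j=1}^k,\qquad
a_t(y)=\frac{A_t(y)}{|A_t(y)|},\qquad
u_{t,y}=\frac{p_t(\cdot,y)-1/\operatorname{vol}M}{|A_t(y)|}.
$$
The function $u_{t,y}$ has the same critical points and the same maxima as the kernel.

**Lemma 3 (Long times).** *There is a constant $C_k$, locally uniform in $g$, such that for $t\ge1$*
$$
\|u_{t,y}-f_{a_t(y)}\|_{C^2}\le \frac{C_k}{|\Phi_k(y)|}\,e^{-(\lambda_{k+1}-\lambda_k)t/2}. \tag{2.2}
$$

*Proof.* Let $P_s=e^{s\Delta/2}$, and let $\Pi$ be the projector on the modes $j>k$. The tail of (2.1) equals $P_{1/3}P_{t-2/3}\Pi\,p_{1/3}(\cdot,y)$. Since $P_{1/3}:L^2\to C^2$ is bounded, the tail has $C^2$ norm at most $C_ke^{-\lambda_{k+1}t/2}$. Finally, $|A_t(y)|\ge e^{-\lambda_kt/2}|\Phi_k(y)|$. ∎

## 3. Topologically forced speciation

### 3.1 An illustrative example: the torus of revolution

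Consider the torus in $\mathbb R^3$ with tube radius $1$ and central radius $R>1$. Its metric is $d\theta^2+\varrho^2d\varphi^2$, where $\varrho=R+\cos\theta$. We separate variables according to the frequency in $\varphi$.

- At frequency $0$, the substitution $v=\sqrt\varrho\,u$ gives the operator $-\partial_\theta^2+\frac{R^2-1}{4\varrho^2}-\frac14$. By min–max, the nonzero eigenvalues are at least $3/4$.
- At frequency $1$, the test function $\varrho\cos\varphi$ has Rayleigh quotient $3/(2R^2+3)<3/4$.
- At each frequency, the lowest eigenvalue of the equation in $\theta$ is simple, with a positive eigenfunction. It increases strictly with the frequency.

Hence $\lambda_1=\lambda_2<\lambda_3$ and $\Phi_2=u(\theta)(\cos\varphi,\sin\varphi)$ with $u>0$. The function $u$ is nonconstant, because the potential $\varrho^{-2}$ in its equation is nonconstant.

Suppose that every kernel had a unique global maximum $x_t(y)$. The maps $x_t:M\to M$ would deform the identity continuously, so they would all be onto. By Lemma 3, however, the image of $x_t$ concentrates for large $t$ near the parallels on which $u$ is maximal. This contradiction shows that some point speciates. A flat rectangular torus, in contrast, is speciation-free (Remark 2).

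### 3.2 Main results

The following proposition, proved in Appendix B, lists the generic properties that we use.

**Proposition 1.** *There is a $G_\delta$ set of metrics, dense in every conformal class, on which the following hold.*

- **(G0)** *$\lambda_1<\lambda_2<\dots<\lambda_{n+2}$.*
- **(G1)** *For $k\le n+1$, zero is a regular value of $\Phi_k$. In particular $\Phi_{n+1}$ never vanishes.*
- **(G2)** *For $k\le n+1$ and $a\in\mathbb R^k\setminus\{0\}$, the set $\operatorname{Max}f_a=\{x_1,\dots,x_s\}$ is finite, and the vectors $\Phi_k(x_i)-\Phi_k(x_1)$, $2\le i\le s$, are linearly independent.*
- **(G3)** *Zero is a regular value of $d\Phi_{n+1}:TM\setminus0\to\mathbb R^{n+1}$.*
- **(G4)** *The set $\operatorname{Max}p_t(\cdot,y)$ is finite for all $t>0$ and $y\in M$.*

We call a metric *generic* if it satisfies (G0)–(G4). A finite set with at least two points is disconnected, so (G4) gives
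$$
\mathcal T_r\subset\mathcal T_0\subset\mathcal S. \tag{3.1}
$$

**Theorem 1 (Sphere theorem).**

1. *If $g$ is generic and $\mathcal T_0=\varnothing$, then $\Phi_{n+1}$ is a smooth embedding onto the boundary of a convex body of $\mathbb R^{n+1}$, and $\Phi_{n+1}/|\Phi_{n+1}|:M\to\mathbb S^n$ is a diffeomorphism.*
2. *If $M$ is not diffeomorphic to $\mathbb S^n$, the metrics with $\mathcal S\neq\varnothing$ form an open set that is dense in every conformal class. For each of them, $\mathcal S$ is an open set of speciating points.*
3. *Every metric on $\mathbb S^n$ sufficiently close to the round one is speciation-free.*

*Consequently, the set of speciation-free metrics on $M$ has nonempty interior if and only if $M$ is diffeomorphic to the standard sphere.*

Statement 2 includes exotic spheres, and no dimension is excluded. The three statements are proved in Sections 3.3, 4 and 5, respectively.

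The second theorem measures how large the set of speciating points must be. Let $b_i$ denote Betti numbers with coefficients in $\mathbb Z_2$. For closed subsets of $M$ they are computed in Čech cohomology.

**Theorem 2 (Morse inequalities for speciation).** *Let $g$ be generic and $0\le r<\rho$. The inclusion $M\setminus\overline{\mathcal T_r}\to M$ is homotopic to a map that factors through a single sphere of dimension at most $n$. Moreover,*
$$
\sum_i b_i(\overline{\mathcal T_r})\ \ge\ \sum_i b_i(M)-2,
\qquad
\sum_i b_i(\overline{\mathcal S})\ \ge\ \sum_i b_i(M)-2. \tag{3.2}
$$

By Theorem 1(3), the constant $2$ cannot be lowered. The factorization also shows that, of any two cycles of positive dimension with independent homology classes, at least one meets $\overline{\mathcal T_r}$.

**Corollary 1.** *Suppose that $M$ is not a homotopy sphere and that $g$ is generic. For every $r<\rho$ there are a point $y$ and a time $t$ such that $p_t(\cdot,y)$ attains its global maximum at two isolated points more than $r$ apart.*

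*Proof.* If $\mathcal T_r$ were empty, the identity of $M$ would factor up to homotopy through a sphere. Since $H_n(M;\mathbb Z_2)\ne0$, this sphere would have dimension $n$. Then $\pi_1(M)=0$ and $H_i(M;\mathbb Z)=0$ for $0<i<n$, so $M$ would be a homotopy sphere. The maximum points are isolated by (G4). ∎

### 3.3 A convexity criterion

The argument of Section 3.1 has the following general form, which needs no genericity.

**Proposition 2.** *Suppose that $\lambda_k<\lambda_{k+1}$ and $\eta:=\min|\Phi_k|>0$.*

1. *If $\mathcal T_0=\varnothing$, every $x\in M$ belongs to $\operatorname{Max}f_a$ for some unit vector $a\in\mathbb R^k$.*
2. *Suppose that the convex hull of $\Phi_k(M)$ contains a ball of radius $\delta>0$ centred at a point of $\Phi_k(M)$. Then some point speciates at a time*
$$
t^*\le\max\Big\{1,\ \frac{2}{\lambda_{k+1}-\lambda_k}\log\frac{3C_k}{\delta\eta}\Big\}. \tag{3.3}
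$$

*Proof.* Let $T\ge1$, and assume that $p_t(\cdot,y)$ has a unique global maximum $x_t(y)$ for all $y$ and all $t\le T$. Put $x_0(y)=y$. By uniqueness and Lemma 1, $x_t(y)$ is continuous on $[0,T]\times M$. Thus $x_T$ has degree one modulo $2$, and it is onto.

Given $x$, choose $y$ with $x_T(y)=x$, and let $a=a_T(y)$. By (2.2),
$$
f_a(x)\ge\max f_a-2C_k\eta^{-1}e^{-(\lambda_{k+1}-\lambda_k)T/2}. \tag{3.4}
$$
Letting $T\to\infty$ and passing to a convergent subsequence of unit vectors proves statement 1.

If $\Phi_k(x)$ is the centre of the ball in statement 2, then $f_a(x)\le\max f_a-\delta$ for all unit $a$. This contradicts (3.4) when $T$ is the right side of (3.3). Uniqueness therefore fails at some time $t\le T$, and Lemmas 1 and 2 give a speciation event no later than $t$. ∎

*Proof of Theorem 1(1).* Write $\Phi=\Phi_{n+1}$. By (G0), (G1) and Proposition 2, each $x\in M$ lies in $\operatorname{Max}f_a$ for some unit $a\in\mathbb R^{n+1}$.

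*Step 1: $\Phi$ is injective.* If $\Phi(x')=\Phi(x)$, then $x'$ also lies in $\operatorname{Max}f_a$. By (G2), $x'=x$.

*Step 2: $\Phi$ is an immersion.* For nonzero $v\in T_xM$ set
$$
F(v,s)=\frac{\Phi(\exp_x sv)-\Phi(x)}{s}\quad(s\ne0),\qquad F(v,0)=d\Phi(v).
$$
This map is smooth on $(TM\setminus0)\times\mathbb R$. Suppose that $F(v_0,0)=0$. By (G3) and the implicit function theorem, for each small $s\neq0$ there is $v$ near $v_0$ with $F(v,s)=0$. Since $\exp_xsv\ne x$, this contradicts Step 1.

*Step 3: radial projection.* Let $x\in\operatorname{Max}f_a$. Then $a$ is orthogonal to the image of $d\Phi_x$. On the other hand $a\cdot\Phi(x)=\max f_a>0$, because $f_a$ is nonzero with mean zero. Hence the radial direction is transverse to $\Phi(M)$, and $\Phi/|\Phi|$ is a local diffeomorphism. It is a covering of the simply connected manifold $\mathbb S^n$, so it is a diffeomorphism.

Every point of $\Phi(M)$ lies on the boundary of the convex hull of $\Phi(M)$. The origin is interior to this hull, since $\max f_a>0$ for all $a\ne0$. Each ray from the origin meets the boundary exactly once, so $\Phi(M)$ is the whole boundary. ∎

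A covering argument of the same kind is used in [10, Lemma 3.4], for three first eigenfunctions on $\mathbb S^2$ whose squares have constant sum.

### 3.4 Topology of the speciation locus

We first replace the maximum point by a continuous substitute, through the usual partition-of-unity selection argument.

**Lemma 4.** *Let $0<r'<\rho$ and $\mathcal U=\{f\in C^0(M):\operatorname{diam}\operatorname{Max}f<r'\}$. The set $\mathcal U$ is open, and there is a continuous map $\beta:\mathcal U\to M$ with $\operatorname{Max}f\subset B(\beta(f),r')$.*

*Proof.* Openness follows by enclosing $\operatorname{Max}f$ in an open set of diameter less than $r'$. For $f\in\mathcal U$, the set
$$
K(f)=\bigcap_{x\in\operatorname{Max}f}B(x,r')
$$
contains $\operatorname{Max}f$. It also contains the unique minimizing geodesic between any two of its points.

The open sets $O_z=\{f:z\in K(f)\}$, $z\in M$, cover the separable metric space $\mathcal U$. Take a locally finite partition of unity $(\omega_i)_{i\ge1}$ with $\operatorname{supp}\omega_i\subset O_{z_i}$. Define $\beta(f)$ by running through the indices with $\omega_i(f)>0$ in increasing order. Start at the first point $z_i$. At each later index $i$, move toward $z_i$ along the minimizing geodesic, by the fraction $\omega_i/(\omega_1+\dots+\omega_i)$ of its length.

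All points obtained lie in $K(f)$. Unique minimizing geodesics depend continuously on their endpoints, and a point whose weight tends to zero has vanishing effect. Hence $\beta$ is continuous. ∎

*Proof of Theorem 2.* Let $V=M\setminus\overline{\mathcal T_r}$. If $V$ is empty, only Step 4 is needed. Otherwise, by (G1), there is a least $k\in\{1,\dots,n+1\}$ such that $\Phi_k$ does not vanish on $V$. The set
$$
Z=\{y\in V:\ \phi_1(y)=\dots=\phi_{k-1}(y)=0\}
$$
is nonempty, and $\phi_k\neq0$ on $Z$. Choose the sign of $\phi_k$ so that it is positive somewhere on $Z$. There are two cases.

- If $\phi_k$ takes both signs on $Z$, let $\Sigma=\mathbb S^{k-1}$ and let $\pi$ be the identity.
- Otherwise let $\Sigma=\{a\in\mathbb S^{k-1}:a_k\ge0\}$, and let $\pi:\mathbb S^{k-1}\to\Sigma$ replace $a_k$ by $|a_k|$.

Steps 1 and 2 prove that
$$
\operatorname{diam}\operatorname{Max}f_a\le r\qquad\text{for every }a\in\Sigma. \tag{3.5}
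$$

*Step 1: a violation of (3.5) gives a robust jump.* Suppose that (3.5) fails at $a$. Changing the sign of $\phi_k$ if necessary in the first case, we may assume that $a_k\ge0$ and that $\phi_k(y_0)>0$ for some $y_0\in Z$. Put $k'=k$ if $a_k>0$, and $k'=k-1$ otherwise.

Apply (G2) to $a\in\mathbb R^{k'}$, and write $\operatorname{Max}f_a=\{x_1,\dots,x_s\}$ with $d(x_1,x_2)>r$. By (G2), having $s\ge2$ forces $k'\ge2$. Choose small open balls $U_1\ni x_1$ and $U_2\ni x_2$ whose closures are more than $r$ apart. Linear independence provides an affine path $c^\theta\in\mathbb R^{k'}$, $0\le\theta\le1$, with
$$
f_{c^\theta}(x_2)-f_{c^\theta}(x_1)=2\theta-1,\qquad
f_{c^\theta}(x_i)-f_{c^\theta}(x_1)=-1\quad(i\ge3).
$$
For $\varepsilon>0$ set $b^\theta=a+\varepsilon c^\theta$ and $F_\theta=f_{b^\theta}$. A maximum point $z$ of $F_\theta$ satisfies $f_{c^\theta}(z)\ge f_{c^\theta}(x_i)$ for all $i$. It also approaches $\operatorname{Max}f_a$ as $\varepsilon\to0$, uniformly in $\theta$. Hence, for small $\varepsilon$,
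$$
\operatorname{Max}F_\theta\subset U_1\cup U_2\ \text{ for all }\theta,\qquad
\operatorname{Max}F_0\subset U_1,\qquad \operatorname{Max}F_1\subset U_2. \tag{3.6}
$$
These conditions persist under uniformly small perturbations of the path. We may therefore arrange that $b^\theta_k>0$, by adding a small last coordinate when $a_k=0$. After multiplying by a positive function of $\theta$, we have $b_k^\theta=\phi_k(y_0)$.

*Step 2: kernels with source in $V$ realize the jump.* By (G1), $\Phi_{k-1}$ has a continuous local right inverse $\gamma$, with values in $V$ and $\gamma(0)=y_0$. For large $t$ define
$$
y_t(\theta)=\gamma\Big(\big(e^{-(\lambda_k-\lambda_j)t/2}\,b_j^\theta\big)_{j<k}\Big).
$$
By (G0), $y_t(\theta)\to y_0$ uniformly in $\theta$. By (2.1),
$$
e^{\lambda_kt/2}\Big(p_t(\cdot,y_t(\theta))-\frac1{\operatorname{vol}M}\Big)
=\sum_{j<k}b_j^\theta\phi_j+\phi_k(y_t(\theta))\,\phi_k+O\big(e^{-(\lambda_{k+1}-\lambda_k)t/2}\big).
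$$
The right side converges uniformly to $F_\theta$. For large $t$, the path $\theta\mapsto p_t(\cdot,y_t(\theta))$ therefore satisfies (3.6).

The parameters $\theta$ at which its maximum set meets $\overline{U_1}$, and those at which it meets $\overline{U_2}$, form two nonempty closed sets covering $[0,1]$. These sets intersect. At a common parameter we have $y_t(\theta)\in\mathcal T_r\cap V$, which is impossible. This proves (3.5).

*Step 3: the homotopy.* Fix $r<r'<\rho$, and take $\mathcal U$ and $\beta$ from Lemma 4. By (3.5), the compact set $\{f_a:a\in\Sigma\}$ has an $\varepsilon$-neighbourhood contained in $\mathcal U$. We claim that, locally uniformly in $y\in V$,
$$
\|u_{t,y}-f_{\pi(a_t(y))}\|_{C^0}\longrightarrow0\qquad(t\to\infty). \tag{3.7}
$$
By Lemma 3, it suffices to show that $\pi(a_t(y))-a_t(y)\to0$ when $\Sigma$ is a hemisphere. Near a point of $Z$, the last coordinate of $a_t(y)$ is positive. Near a point of $V\setminus Z$, its modulus is at most
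$$
e^{-(\lambda_k-\lambda_{k-1})t/2}\,|\phi_k(y)|/|\Phi_{k-1}(y)|.
$$
This proves the claim. By a partition of unity, there is a continuous $T:V\to[1,\infty)$ such that the norm in (3.7) is less than $\varepsilon$ at $t=T(y)$.

Take $t_0$ as in Lemma 1, so small that $r'+\sqrt{(n+1)t_0}<\rho$. Consider the four maps $V\to\mathcal U$ given by
$$
y\mapsto p_{t_0}(\cdot,y),\qquad y\mapsto p_{T(y)}(\cdot,y),\qquad y\mapsto u_{T(y),y},\qquad y\mapsto f_{\pi(a_{T(y)}(y))}.
$$
The first two are homotopic in $\mathcal U$ by varying the time, since $V\cap\mathcal T_r=\varnothing$. The straight line from the second to the third does not change the maximum set. The straight line from the third to the fourth stays in $\mathcal U$ by the choice of $T$.

Compose these homotopies with $\beta$. The first map then sends $y$ to a point at distance less than $\rho$ from $y$, so it is homotopic to the inclusion along geodesics. The last map factors through $\mathbb S^{k-1}$.

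*Step 4: duality.* Let $X$ be $\overline{\mathcal T_r}$ or $\overline{\mathcal S}$. By (3.1), $M\setminus X\subset V$. Hence $H_*(M\setminus X)\to H_*(M)$ has total rank at most $2$. By Poincaré duality over $\mathbb Z_2$, so does the first map in the exact sequence
$$
H_c^*(M\setminus X)\longrightarrow H^*(M)\longrightarrow\check H^*(X).
$$
The second map therefore has rank at least $\sum_ib_i(M)-2$, which gives (3.2). ∎

## 4. Stability of the forced speciation

In applications, the metric, the data and the score are known only approximately. Multimodality is insensitive to small errors in each of them.

**Proposition 3.** *Suppose that $p_{t_1}(\cdot,y)$ is multimodal for the metric $g$. Let $g'$ be sufficiently close to $g$, and let $\mu$ be a probability measure sufficiently close to $\delta_y$ in the weak topology. Let $p'_t$ be the density obtained by noising $\mu$ with the metric $g'$. Then:*

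1. *$p'_{t_1}$ is multimodal;*
2. *$p'_t$ has a speciation event at a time $t^*\le t_1$;*
3. *there are two disjoint compact domains that are forward invariant for every Lipschitz vector field sufficiently $C^0$-close to $\nabla\log p'_{t_1}$.*

*Proof.* For fixed $t>0$, the density $p'_t\in C^2(M)$ depends continuously on $(g',\mu)$.

Let $f=p_{t_1}(\cdot,y)$, and split $\{f\ge c\}$ into two nonempty disjoint compact sets. Take an open set $U$ that contains the first and whose closure misses the second. Then
$$
\max_{\partial U}f<\min\Big\{\sup_Uf,\ \sup_{M\setminus\overline U}f\Big\}. \tag{4.1}
$$
This inequality persists for $p'_{t_1}$. Choose a regular value $c'$ of $p'_{t_1}$ between its two sides. The set $\{p'_{t_1}\ge c'\}$ splits into two nonempty compact domains, one inside $U$ and one outside. The score points strictly inward along their boundaries. This proves statements 1 and 3.

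Take $t_0<t_1$ as in Lemma 1. Having exactly one weak maximum, which is nondegenerate, is a $C^2$-open condition, so it holds for $p'_{t_0}$. Statement 2 now follows from Lemma 2. ∎

*Proof of Theorem 1(2).* By Theorem 1(1) and (3.1), every generic metric on $M$ has $\mathcal S\ne\varnothing$. Generic metrics are dense in every conformal class. By Proposition 3, the set of pairs $(g,y)$ with $y\in\mathcal S$ is open. Points of $\mathcal S$ speciate by Lemma 2. ∎

The metric of a latent space is often pulled back by a decoder, so we record the version for embeddings. The passage from generic metrics to generic embeddings is the one used in [1].

**Corollary 2.** *Suppose that $M$ is not diffeomorphic to $\mathbb S^n$, and let $N\ge n(n+5)/2$. The smooth embeddings $M\to\mathbb R^N$ whose pullback metric has $\mathcal S\ne\varnothing$ are open and dense among all embeddings.*

*Proof.* A map is free if its first and second partial derivatives are linearly independent at every point. Free maps are dense for $N\ge n(n+5)/2$. By Nash's implicit function theorem, sending a free map to its pullback metric is an open map in the $C^\infty$ topology [14, §§1.1.4, 2.3]. This map is also continuous, so Theorem 1(2) gives the result. ∎

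**Remark 1.** These results concern the equilibria of the score, as does the definition of speciation in [15]. They give no lower bound on the height of the competing peaks above the uniform density. When the spectral gaps are small, the event may occur at a large time, at which the score is weak. The additional attractor is also transient: by Lemma 1, it disappears before denoising ends.

## 5. The exceptional case: metrics near the round sphere

On the unit sphere $\mathbb S^n$, the heat kernel has the form $H^{n}_t(x\cdot y)$, where
$$
H_t^n(s)=\sum_{l\ge0}e^{-l(l+n-1)t/2}\,\frac{2l+n-1}{(n-1)\operatorname{vol}\mathbb S^n}\,C_l^{(n-1)/2}(s)
$$
and $C_l^\alpha$ are the Gegenbauer polynomials. The relation $(C_l^\alpha)'=2\alpha C_{l-1}^{\alpha+1}$ gives the known identity (see [16])
$$
\partial_sH^n_t(s)=2\pi e^{-nt/2}H_t^{n+2}(s)>0,\qquad -1\le s\le1. \tag{5.1}
$$
Let $\mathcal O\subset C^2(\mathbb S^n)$ be the open set of functions with exactly two critical points, both nondegenerate. Such functions have no degenerate weak maximum. Nonzero linear functions belong to $\mathcal O$, and by (5.1) so does every round kernel.

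*Proof of Theorem 1(3).* We treat three ranges of time.

*Short times.* Lemma 1 excludes speciation for $t\le t_0$, on a neighbourhood of the round metric.

*Long times.* For the round metric, $\lambda_{n+2}-\lambda_{n+1}=n+2$ and $|\Phi_{n+1}|$ is a positive constant. The functions $f_a$, with $a\in\mathbb R^{n+1}$ a unit vector, are linear and form a compact subset of $\mathcal O$. By continuity of the spectral projector, there are $\eta,\varepsilon>0$ such that, for all nearby metrics,

- $\lambda_{n+2}-\lambda_{n+1}\ge1$ and $|\Phi_{n+1}|\ge\eta$;
- the $C^2$ ball of radius $\varepsilon$ about each $f_a$ with $|a|=1$ lies in $\mathcal O$.

Lemma 3, with $k=n+1$, gives a single time $T$ such that $u_{t,y}\in\mathcal O$ for all these metrics, all $y$ and all $t\ge T$.

*Intermediate times.* The round kernels with $t_0\le t\le T$ form a compact subset of $\mathcal O$. After shrinking the neighbourhood, the perturbed kernels in this range also belong to $\mathcal O$. ∎

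**Remark 2.** Theorem 1(2) cannot be extended to all metrics. Identity (5.1) also holds on the circle, and on a Riemannian product the logarithm of the kernel is the sum of those of the factors. Hence products of round spheres and circles, including flat rectangular tori, are speciation-free. By Corollary 1, arbitrarily small conformal perturbations of such a product, with at least two factors, create two global maxima. Their distance does not shrink with the size of the perturbation.

## 6. Conclusion

A single data point suffices for speciation under a generic metric on every closed manifold other than the standard sphere. Geometrical attractors in the sense proposed in [15] are therefore imposed by topology. The mechanism is a comparison between two regimes. At short times, the peak of the kernel reproduces the identity of $M$. At long times, the kernel depends on its source essentially through a point of a sphere of low eigenfunctions. The topology that cannot pass through this sphere is carried by the sources whose peak jumps.

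Three questions remain open: i) which manifolds carry at least one speciation-free metric; ii) whether a curvature pinching condition on $\mathbb S^n$ guarantees the absence of speciation; iii) which geometric hypotheses give lower bounds on the volume of $\mathcal S$ and on the height of the competing peaks.

## Appendix A. Proof of Lemma 1

Write $d=d(x,y)$ and $G=(2\pi t)^{-n/2}e^{-d^2/2t}$. The Minakshisundaram–Pleijel parametrix, taken to sufficiently high order [5, Ch. 2], gives for $t\le1$
$$
p_t(x,y)=\chi(d)\,G\,\alpha(t,x,y)+E,\qquad |E|+|\partial_tE|+|\nabla_xE|+|\nabla_x^2E|\le Ct .
$$
Here $\chi\ge0$ is a cutoff, equal to $1$ near $0$ and supported below the injectivity radius. The amplitude $\alpha$ is a polynomial in $t$ with smooth coefficients, with $\alpha(0,x,y)>0$ and $\alpha(0,y,y)=1$. The construction uses only a lower bound on the injectivity radius and finitely many derivatives of $g$. All constants below are therefore locally uniform in $g$.

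*The region $d^2\le(n+1)t$.* In the coordinates $x=\exp_y(\sqrt t\,z)$, the function $(2\pi t)^{n/2}p_t$ converges to $e^{-|z|^2/2}$ in $C^2(\{|z|^2\le n+1\})$, uniformly in $y$. For small $t$ it has exactly one critical point there, a nondegenerate maximum.

*The region $d^2\ge(n+1)t$.* Here $\partial_tG\ge G/(2t)$. For $t\le t_0$ small, the solution $\psi=\partial_tp-p$ of the heat equation therefore satisfies
$$
\psi\ge\frac{\chi G\alpha}{4t}-2Ct\ge-2Ct .
$$
After decreasing $t_0$, the first inequality shows that $\psi>0$ on $\{d^2=(n+1)t\}$. The minimum principle on $\{d^2\ge(n+1)t,\ \varepsilon\le t\le t_0\}$ gives $\psi\ge-2C\varepsilon$. Letting $\varepsilon\to0$, we obtain
$$
\Delta p=2\partial_tp\ge2p>0
$$
throughout the region. It therefore contains no weak maximum. ∎

## Appendix B. Proof of Proposition 1

We use conformal variations $g_s=e^{2sh}g$, and a dot denotes the derivative at $s=0$. Then
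$$
\dot\Delta=B_h:=-2h\Delta+(n-2)\langle\nabla h,\nabla\,\cdot\,\rangle .
$$
First variations are linear in $h$, and we extend them to complex $h$. A function is *flat* at a point if it vanishes there to infinite order.

### B.1 Oscillatory variations

For a rapidly oscillating $h$, a WKB construction writes $B_h$ as a commutator with $\Delta$, up to a small error.

**Lemma 5.** *Let $U$ be a neighbourhood of $x_0$, and let $f$ be a smooth real function such that $\Delta f$ is not flat at $x_0$. Let $D$ be either evaluation at $x_0$ or the derivative along a nonzero $v\in T_{x_0}M$. Then there exist:*

- *an integer $\nu\ge0$ and a cutoff $\chi\in C_c^\infty(U)$;*
- *a real function $\ell$ without critical points on $\operatorname{supp}\chi$;*
- *differential operators $W_\tau,R_\tau$, $\tau\ge1$, of bounded order, whose coefficients are supported in $\operatorname{supp}\chi$ and bounded in $C^\infty$;*

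*such that, for $h=\chi e^{i\tau\ell}$,*
$$
B_h=[\Delta,e^{i\tau\ell}W_\tau]+\tau^{-\nu-1}e^{i\tau\ell}R_\tau,
\qquad
\liminf_{\tau\to\infty}\tau^\nu\,|D(e^{i\tau\ell}W_\tau f)|>0. \tag{B.1}
$$

*Proof. Step 1: the recursion.* Use normal coordinates at $x_0$. Let $\ell=\xi\cdot x$, where $\xi\in\mathbb R^n\setminus\{0\}$ will be chosen later. Let $\chi$ be supported in the chart and equal to $1$ near $x_0$. Put $\zeta=i\tau$ and $L=2\langle\nabla\ell,\nabla\cdot\rangle+\Delta\ell$. For any differential operator $W$,
$$
e^{-\zeta\ell}[\Delta,e^{\zeta\ell}W]=\zeta^2|\nabla\ell|^2W+\zeta LW+[\Delta,W].
$$
Moreover $e^{-\zeta\ell}B_h=\zeta B^{(1)}+B^{(2)}$, where
$$
B^{(1)}=(n-2)\chi\langle\nabla\ell,\nabla\cdot\rangle,\qquad
B^{(2)}=-2\chi\Delta+(n-2)\langle\nabla\chi,\nabla\cdot\rangle .
$$
Set $B^{(l)}=0$ for $l\ge3$ and $W^{(l)}=0$ for $l\le0$. For $l\geq1$ define
$$
W^{(l)}=|\nabla\ell|^{-2}\big(B^{(l)}-LW^{(l-1)}-[\Delta,W^{(l-2)}]\big).
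$$
For any $\nu\geq0$, the operator $W_\tau=\sum_{l=1}^{\nu+2}\zeta^{-l}W^{(l)}$ satisfies the identity in (B.1).

By induction, $W^{(l)}$ annihilates constants and has order at most $l$. The commutator in the recursion has order at most $l-1$, so it does not affect the part of order $l$. Write $q=|\xi|^2$, and let $\Delta_0$ be the Euclidean Laplacian. The part of order $l$ of $W^{(l)}$ at $x_0$ is
$$
w_1=\frac{n-2}{q}\,\xi\cdot\partial,\qquad
w_l=\frac{(-2)^{l-1}}{q^{l}}(\xi\cdot\partial)^{l-2}\big(q\Delta_0+(n-2)(\xi\cdot\partial)^2\big)\quad(l\ge2).
$$
We shall use two facts. First, $(\xi\cdot\partial)^dQ=d!\,Q(\xi)$ for a homogeneous polynomial $Q$ of degree $d$. Second, $q$ is prime in $\mathbb R[\xi]$, since $n\geq2$.

*Step 2: values, for $n\ge3$.* Since $\Delta f$ is not flat, $f-f(x_0)$ has a nonzero leading Taylor term $P$, of degree $m\ge1$. For any homogeneous polynomial $Q$ put $\sigma(Q)=w_{\deg Q}Q$, with $\sigma=0$ on constants. Counting derivatives gives
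$$
\begin{aligned}
(e^{\zeta\ell}W_\tau f)(x_0)&=\zeta^{-m}\sigma(P)+O(\tau^{-m-1}),\\
\partial_v(e^{\zeta\ell}W_\tau f)(x_0)&=\zeta^{1-m}\big[(v\cdot\xi)\sigma(P)+\sigma(\partial_vP)\big]+O(\tau^{-m}),
\end{aligned} \tag{B.2}
$$
where we take $\nu=m$ in the first line and $\nu=m-1$ in the second. It remains to show that the two leading coefficients are nonzero rational functions of $\xi$.

For $m\ge2$,
$$
\sigma(P)=(-2)^{m-1}(m-2)!\,q^{-m}\big[q\,\Delta_0P+(n-2)m(m-1)P\big](\xi).
$$
For any factorization $P=q^jP_0$, Euler's identity gives
$$
q\Delta_0P=q^j\big[2j(n-2+2m-2j)P_0+q\Delta_0P_0\big].
$$
Hence $q^{m-j}\sigma(P)$ is a polynomial, and
$$
q^{m-j}\sigma(P)\equiv c_{m,j}P_0\pmod q. \tag{B.3}
$$
Here $c_{1,0}=n-2$, and for $m\ge2$
$$
c_{m,j}=(-2)^{m-1}(m-2)!\,A_{m,j},\qquad A_{m,j}=(n-2)m(m-1)+2j(n-2+2m-2j)>0 .
$$
Take $j$ maximal, so that $q\nmid P_0$. Then (B.3) shows that $\sigma(P)\not\equiv0$.

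*Step 3: derivatives, for $n\ge3$.* If $j\ge1$, then $\partial_vP=q^{j-1}\big(2j(v\cdot\xi)P_0+q\,\partial_vP_0\big)$. Applying (B.3) to $P$ and to $\partial_vP$, we find
$$
q^{m-j}\big[(v\cdot\xi)\sigma(P)+\sigma(\partial_vP)\big]\equiv\big(c_{m,j}+2j\,c_{m-1,j-1}\big)(v\cdot\xi)P_0\pmod q .
$$
For $j=0$ the same holds without the second constant, because $q^{m-1}\sigma(\partial_vP)$ is a polynomial. Since $q\nmid(v\cdot\xi)P_0$, it suffices to check that the constant factor is nonzero.

- If $j=0$, it equals $c_{m,0}\ne0$.
- If $(m,j)=(2,1)$, it equals $-8(n-1)+2(n-2)\ne0$.
- If $m\ge3$ and $1\le j\le m/2$, then $j\le m-2$ and $A_{m,j}>A_{m-1,j-1}$. Therefore $|c_{m,j}|>2(m-2)|c_{m-1,j-1}|\ge2j|c_{m-1,j-1}|$.

*Step 4: the case $n=2$.* Now $B^{(1)}=0$ and $B^{(2)}=-2\chi\Delta$. By induction, $W^{(1)}=0$ and $W^{(l)}=\widetilde W^{(l)}\Delta$ for $l\ge2$. The operator $\widetilde W^{(l)}$ has order at most $l-2$, with top part $(-2)^{l-1}q^{1-l}(\xi\cdot\partial)^{l-2}$ at $x_0$.

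Let $Q$ be the leading Taylor term of $\Delta f$, of degree $d\ge0$. Then (B.2) holds with $m=d+2$, with $Q$ in place of $P$, and with $\sigma$ replaced by
$$
\widetilde\sigma(Q)=(-2)^{d+1}d!\,q^{-d-1}Q(\xi)\not\equiv0 .
$$
For $d=0$, the coefficient in the second line of (B.2) is $-2(v\cdot\xi)Q/q\not\equiv0$. For $d\ge1$, it is a nonzero multiple of
$$
q^{-d-1}\big[q\,\partial_vQ-2d(v\cdot\xi)Q\big].
$$
Write $Q=q^jQ_0$ with $q\nmid Q_0$. The bracket equals $q^j[2(j-d)(v\cdot\xi)Q_0+q\,\partial_vQ_0]$, which is nonzero because $j\le d/2<d$. ∎

### B.2 Response of the eigenfunctions and of the kernel

**Lemma 6.** *Let $U$ be a neighbourhood of $x_0$, and let $f$ be one of the following:*

- *(a) $f=f_a$, where $a\in\mathbb R^k\setminus\{0\}$ and $\lambda_1,\dots,\lambda_k$ are simple;*
- *(b) $f=p_t(\cdot,y)$, where $y\notin\overline U$.*

*Then $\Delta f$ is not flat at $x_0$, and the variations of Lemma 5 satisfy*
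$$
\dot f=-e^{i\tau\ell}W_\tau f+O(\tau^{-\nu-1}), \tag{B.4}
$$
*in $C^1(M)$ in case (a) and in $C^0(M)$ in case (b).*

*Proof.* By Aronszajn's theorem [3], an eigenfunction that is flat at a point vanishes identically. Write $\mathcal W=e^{i\tau\ell}W_\tau$.

*(a)* If $\Delta f_a$ were flat at $x_0$, so would be $\Delta^lf_a$ for all $l\ge1$. Solving a Vandermonde system, each $a_j\phi_j$ would be flat, which is impossible.

For a simple eigenpair, $(\Delta+\lambda)\dot\phi=-\dot\lambda\phi-B_h\phi$ and $[\Delta,\mathcal W]\phi=(\Delta+\lambda)\mathcal W\phi$. By (B.1), the function $\psi=\dot\phi+\mathcal W\phi$ satisfies
$$
(\Delta+\lambda)\psi=-\dot\lambda\phi+O(\tau^{-\nu-1})\quad\text{in }L^\infty .
$$
Pairing with $\phi$ gives $\dot\lambda=O(\tau^{-\nu-1})$. Differentiating the normalization gives $\int\dot\phi\,\phi=-\frac n2\int h\phi^2$. This integral and $\int\phi\,\mathcal W\phi$ have a nonstationary phase, so they decay faster than any power of $\tau$. Hence so does $\int\psi\phi$. The elliptic $W^{2,p}$ estimate on the complement of $\phi$, with $p>n$, now gives $\|\psi\|_{C^1}=O(\tau^{-\nu-1})$. Summing with the coefficients $a_j$ proves (B.4).

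*(b)* Suppose that $\Delta p_t(\cdot,y)$ is flat at $x_0$. For each multi-index $\alpha$, the function $s\mapsto\partial_x^\alpha\Delta p_s(x_0,y)$ is analytic on $(0,\infty)$. By the heat equation, all its derivatives vanish at $s=t$, so it vanishes identically. By uniqueness of the coefficients of a Dirichlet series, the function $\sum_{\lambda_j=\lambda}\phi_j(y)\phi_j$ is flat at $x_0$ for every $\lambda>0$, and hence is zero. Then $p_s(\cdot,y)$ is constant for all $s$, which is absurd.

Since $h$ vanishes near $y$, the variation $\dot p$ solves $(\partial_s-\frac12\Delta)\dot p=\frac12B_hp$ with zero initial datum. On $\operatorname{supp}\chi$, the kernel and all its derivatives tend to zero as $s\to0$. Thus $\psi=\dot p+\mathcal Wp$ has zero initial datum, and
$$
(\partial_s-\tfrac12\Delta)\psi=\tfrac12\big(B_h-[\Delta,\mathcal W]\big)p=O(\tau^{-\nu-1})
$$
uniformly on $(0,t]\times M$. The maximum principle gives (B.4). ∎

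### B.3 Transversality argument

*Step 1: simple eigenvalues.* Condition (G0) is open, and it is dense in every conformal class [4, 7]. We recall the reason. For orthonormal $\phi,\psi$ with the same eigenvalue $\lambda>0$,
$$
\int\phi\,B_h\psi=\int h\,\big(2\lambda-\tfrac{n-2}2\Delta\big)(\phi\psi).
$$
The operator in parentheses is injective, and $\phi\psi\not\equiv0$ by unique continuation. So this off-diagonal entry is nonzero for some $h$, and the eigenvalue splits at first order. From now on we work in the set of metrics satisfying (G0).

*Step 2: surjectivity in the metric direction.* Consider the following countable family of maps, where $k\le n+1$ and $s\ge2$:

1. $\Phi_k$, on $M$;
2. $(a,x_1,\dots,x_s)\mapsto\big(f_a(x_i)-f_a(x_1)\big)_{i=2}^s$, for $a\in\mathbb R^k\setminus\{0\}$ and distinct $x_i$;
3. $d\Phi_{n+1}$, on $TM\setminus0$;
4. $(t,y,x_1,\dots,x_{n+3})\mapsto\big(p_t(x_i,y)-p_t(x_1,y)\big)_{i=2}^{n+3}$, for $t>0$ and distinct $y,x_1,\dots,x_{n+3}$.

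Let $\Psi_g:X\to\mathbb R^N$ be one of them. We claim that $h\mapsto\dot\Psi(z)$ is onto for every $z\in X$.

The pairing of $\dot\Psi(z)$ with a nonzero covector has the form $\sum_ic_i\dot f(x_i)$, with distinct points and some $c_i\ne0$, or the form $d\dot f(v)$ with $v\ne0$. In either case $f$ is a function covered by Lemma 6, and the second form occurs only in case (a). Take as $x_0$ a point with $c_i\ne0$, or the base point of $v$. Choose $U$ so that its closure avoids the other points, and also $y$ for map 4.

By (B.1) and (B.4), the pairing has modulus at least a positive multiple of $\tau^{-\nu}$ for large $\tau$. It is therefore nonzero for $\operatorname{Re}h$ or $\operatorname{Im}h$. This proves the claim.

*Step 3: regular values.* Let $K\subset X$ be compact. For map 2, take $K$ invariant under sign changes of the coordinates of $a$, so that the signs of the eigenfunctions play no role. The metrics for which $\Psi_g$ is a submersion at all its zeros in $K$ form an open set.

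This set is dense in every conformal class. Indeed, by Step 2 and compactness, there are $h_1,\dots,h_J$ such that
$$
(z,\epsilon)\longmapsto\Psi_{\exp(2\sum_i\epsilon_ih_i)g}(z)
$$
is a submersion near $K\times\{0\}$. The parametric transversality theorem provides arbitrarily small admissible values of $\epsilon$.

Exhaust each $X$ by countably many compact sets, and apply Baire's theorem in each conformal class. We obtain a $G_\delta$ set of metrics, dense in every conformal class, for which zero is a regular value of all the maps 1–4.

*Step 4: the conditions (G1)–(G4).* Maps 1 and 3 give (G1) and (G3).

Let $x_1,\dots,x_s$ be distinct points of $\operatorname{Max}f_a$. They give a zero of map 2 at which the derivatives in the $x_i$ vanish. The derivative in $a$ must then be onto. This says that the vectors $\Phi_k(x_i)-\Phi_k(x_1)$ are linearly independent. In particular $s\le k+1$, and (G2) follows.

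Finally, suppose that $\operatorname{Max}p_t(\cdot,y)$ contained $n+3$ points other than $y$. They would give a zero of map 4 at which only the $n+1$ variables $(t,y)$ contribute to the differential. The target has dimension $n+2$, so this zero would not be regular. This proves (G4). ∎
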